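\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\newenvironment{pf}{\noindent Proof.\quad}{\hfill$\square$\medskip}

\begin{document}

\title{The first order correction at $\Gamma=2$ to the edge density of the two-dimensional one-component plasma, by the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-dimensional one-component plasma is exactly solvable at the coupling $\Gamma=2$. Can, Forrester, T\'ellez and Wiegmann expanded its $N$-particle density to first order in $\Gamma-2$, and found the large $N$ edge limit of the first order coefficient in soft disk and soft cylinder geometry. We give a short proof of their formula, starting from the Boltzmann factor. Integration over the angles turns the energy into a function of independent random variables, and the coefficient becomes a single expectation, whose limit follows from the central limit theorem. No two- or three-point correlations are used, and the hypothesis made in the original asymptotic analysis is not needed. The limit is a Gaussian average, from which the asymptotic forms inside and outside the droplet follow directly.
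\end{abstract}

\section{Introduction}
The Laughlin state \cite{La83} at filling fraction $1/m$ has, in planar geometry and suitable units, squared modulus proportional to
\begin{equation}\label{disk}
\prod_{j}e^{-\Gamma|z_j|^2/2}\prod_{j<k}|z_k-z_j|^{\Gamma},\qquad \Gamma=2m .
\end{equation}
For any $\Gamma>0$ this is also the Boltzmann factor of the two-dimensional one-component plasma. With $N$ particles, the density is to leading order $1/\pi$ on the disk $|z|<\sqrt N$ and zero outside. Simulations of the Laughlin states show that it rises above the bulk value close to the boundary \cite{MH86,DMF96}.

One way to study this overshoot is to expand about the free fermion point $\Gamma=2$, as Jancovici \cite{Ja81} did in the bulk. Let $\rho_N(y;\Gamma)$ be the density at signed distance $y$ from the boundary, measured inwards. For fixed $N$,
\begin{equation}\label{taylor}
\rho_N(y;\Gamma)=\rho_N(y;2)-\frac{\Gamma-2}{\pi}A^{(N)}(y)+\mathcal O\big((\Gamma-2)^2\big).
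\end{equation}
Can, Forrester, T\'ellez and Wiegmann \cite[Proposition 1]{CFTW15} evaluated the large $N$ limit $A(y)$ of $A^{(N)}(y)$ in terms of error functions. Our aim is a simple and complete proof of this result. As in \cite{CFTW15}, the expansion in $\Gamma-2$ is made first and the limit is taken in its coefficients. Neither that derivation nor this one bounds the remainder in (\ref{taylor}) uniformly in $N$.

For the disk, the derivation in \cite{CFTW15} starts from a finite $N$ formula of T\'ellez and Forrester \cite{TF12}, which is obtained from the one-, two- and three-point correlations and contains four double sums. These are analyzed in five lemmas, under the hypothesis that only large summation indices contribute, and terms as large as $N\log N$ cancel when the results are added. For the cylinder, Wick's theorem leads to double sums with a singular denominator, which are replaced by integrals \cite{CFTW14}, \cite[\S4.2]{CFTW15}. We know of no other derivation.

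In Section \ref{S2} we start instead from Kostlan's observation \cite{Ko92}, \cite[Theorem 26]{HKPV06} that at $\Gamma=2$ the moduli of the particles are distributed as a set of independent variables. Its proof by angular integration extends to first order in $\Gamma-2$, on using the Fourier series of the logarithm as in \cite{TF12,CFTW14}. This gives Lemma \ref{L1}, a probabilistic form of the finite $N$ formulas of those papers. In related work, Shakirov \cite{Sh11} computed the mean energy by expanding the Vandermonde determinant, and independent gamma variables are used for a logarithmic energy in \cite{CDY22}.

The main simplification is Lemma \ref{L2}, which reads both summation indices as random variables. The whole correction is then one expectation, in which the singular sum has become a harmonic number. In Section \ref{S3} we take its limit, for the disk and the cylinder by the same argument, and identify the result with $A(y)$. Section \ref{S4} recovers the asymptotic forms of $A(y)$ found in \cite{CFTW15}.

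\section{Plasma viewpoint}\label{S2}
\subsection{Common coordinates for the two geometries}
The background density is $1/\pi$ throughout, and the particles are numbered $0,\dots,N-1$. In soft disk geometry the Boltzmann factor is (\ref{disk}) with $z_j\in\mathbb C$, and $\rho_N(y;\Gamma)$ is the density at $z=\sqrt N-y$. In soft cylinder geometry $z=x+iy$ with $0\le x<W$ and $y\in\mathbb R$. Here $N=LW/\pi$, the Boltzmann factor is proportional to
\begin{equation}\label{cyl}
\prod_j e^{-\Gamma(y_j-L/2)^2}\prod_{j<k}\Big|2\sin\frac{\pi(z_k-z_j)}{W}\Big|^\Gamma ,
\end{equation}
and $\rho_N(y;\Gamma)$ is the density at height $y$. By the \emph{edge limit} we mean $N\to\infty$ for the disk, and $L,W\to\infty$, at any relative rate, for the cylinder.

Introduce coordinates $(\theta,u)$ by $w=\sqrt{r(u)}\,e^{i\theta}$, where
\[
\begin{array}{lllll}
\text{disk:}&\delta=N^{-1/2},&w=z,&r(u)=N-\sqrt N u,&V(u)=r(u);\\[3pt]
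\text{cylinder:}&\delta=2\pi/W,&w=e^{i\delta z},&r(u)=e^{-\delta u},&V(u)=\frac12\big(u-(N-\frac12)\delta\big)^2.
\end{array}
\]
Thus $u=2y-\delta y^2$ for the disk, where $u<\sqrt N$, and $u=2y$ for the cylinder. In both cases $r$ is decreasing, the area element is $d\theta\,du/(2\delta)$, and the Boltzmann factor is proportional to
\begin{equation}\label{BF}
\Big(|\Delta|^2e^{-\sum_jV(u_j)}\Big)^m,\qquad \Delta=\prod_{j<k}(w_k-w_j),\quad m=\Gamma/2 .
\end{equation}
For (\ref{cyl}) this follows from $|2\sin(\delta(z_k-z_j)/2)|^2=|w_k-w_j|^2/|w_jw_k|$ and $N\delta=2L$, on completing the square.

We write $x_+=\max(x,0)$, $\chi_J$ for the indicator of $J$, and $\mathbf C$ for Euler's constant. The letters $Z,Z_1,Z_2,Z_3$ denote independent standard normal variables, with density $\phi$ and distribution function $\Phi$.

\subsection{Reduction to independent variables}
Let $X_0,\dots,X_{N-1}$ be independent, $X_a$ having probability density $q_a(u)\propto r(u)^ae^{-V(u)}$. Define
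\begin{equation}\label{energy}
\mathcal E(u_0,\dots,u_{N-1})=-\sum_aV(u_a)+\sum_{a<b}\log r\big(\min(u_a,u_b)\big)+\sum_{a<b}\frac{2\chi_{u_a<u_b}}{b-a}.
\end{equation}

\begin{lemma}\label{L1}
With $\mathcal E=\mathcal E(X_0,\dots,X_{N-1})$, we have $\pi\rho_N(y;2)=\delta\sum_aq_a(u)$ and
\[
\pi\frac{\partial\rho_N}{\partial m}\Big|_{m=1}=\delta\sum_{a=0}^{N-1}q_a(u)\Big(\E[\mathcal E\mid X_a=u]-\E\,\mathcal E\Big).
\]
\end{lemma}

\begin{pf}
Take the $r_j=r(u_j)$ distinct. For a permutation $\sigma$ of $\{0,\dots,N-1\}$ put $M_\sigma=\prod_jr_j^{\sigma(j)}$. The Vandermonde expansion gives
\[
|\Delta|^2=\sum_{\sigma,\tau}{\rm sgn}(\sigma\tau)\sqrt{M_\sigma M_\tau}\,\prod_je^{i(\sigma(j)-\tau(j))\theta_j},
\]
so the average of $|\Delta|^2$ over the angles is $\sum_\sigma M_\sigma$. For a pair with $r_j>r_k$,
\[
\log|w_j-w_k|^2=\log r_j-\sum_{l\ne0}\frac1{|l|}\Big(\frac{r_k}{r_j}\Big)^{|l|/2}e^{il(\theta_j-\theta_k)} .
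\]
Multiply the two expansions and average. The constant term gives $\log r_j\sum_\sigma M_\sigma$. The other terms survive only when $\sigma$ and $\tau$ differ by an exchange of their values at $j$ and $k$. Of two such permutations let $\sigma$ be the one with $\sigma(j)=a<b=\sigma(k)$. Then $M_\tau=(r_j/r_k)^{b-a}M_\sigma$, so $(\sigma,\tau)$ and $(\tau,\sigma)$ each contribute $M_\sigma/(b-a)$. Summing over pairs, the angular average of $|\Delta|^2\big(\log|\Delta|^2-\sum_jV(u_j)\big)$ is
\[
\sum_\sigma M_\sigma\,\mathcal E(u_{\sigma^{-1}(0)},\dots,u_{\sigma^{-1}(N-1)}).
\]
Hence at $m=1$ the angular averages of (\ref{BF}) and of its $m$-derivative are, up to the same constant, the symmetrizations of $\prod_aq_a(u_a)$ and of $\mathcal E\prod_aq_a(u_a)$. Now $\pi\rho_N/\delta$, the density in the variable $u$, is $N$ times the integral of the averaged factor over all but one of the $u_j$, divided by its integral over all of them. The quotient rule gives the result. Differentiation under these integrals is allowed because they converge for every $m>0$.
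\end{pf}

In both geometries $\PP(X_b>v)$ decreases with $b$. So there is a random variable $n(v)\in\{0,\dots,N\}$, exhibited in \S\ref{SD} and \S\ref{SC}, with
\begin{equation}\label{ndef}
\PP(n(v)>b)=\PP(X_b>v),\qquad 0\le b<N .
\end{equation}
With $H_k=\sum_{l=1}^k1/l$ and $H_0=0$, put $\eta(d)=H_{d-1}$ for integers $d\ge1$, and $\eta(d)=H_{-d}$ for $d\le0$. Put also
\begin{equation}\label{field}
e_a(v)=-V'(v)+\frac{r'(v)}{r(v)}\Big(\E\,n(v)-\PP(n(v)>a)\Big).
\end{equation}
For the given point $u$, define four random variables. The label $K\in\{0,\dots,N-1\}$ has $\PP(K=a)\propto q_a(u)$. Given $K$, the position $X$ has density $q_K$. Given $(K,X)$, the count $n'$ has the law of $n(X)$. Finally $n$ has the law of $n(u)$ and is independent of the other three.

\begin{lemma}\label{L2}
We have
\begin{equation}\label{exact}
\frac{\partial\log\rho_N}{\partial m}\Big|_{m=1}=\E\Big[2\eta(n-K)-2\eta(n'-K)+\int_X^ue_K(v)\,dv\Big].
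\end{equation}
\end{lemma}

\begin{pf}
By independence, the terms of (\ref{energy}) not containing $u_a$ cancel in the $a$-th summand of Lemma \ref{L1}. In the remaining terms set $u_a=v$ and average over the $X_b$, $b\ne a$. The first two sums give a function of $v$ with derivative $-V'(v)+\frac{r'(v)}{r(v)}\sum_{b\ne a}\PP(X_b>v)=e_a(v)$. By (\ref{ndef}) the third gives
\[
\sum_{b>a}\frac{2\PP(n(v)>b)}{b-a}+\sum_{b<a}\frac{2\PP(n(v)\le b)}{a-b}=2\E\,\eta\big(n(v)-a\big).
\]
Take the value at $v=u$ minus the mean at $v=X_a$, substitute in Lemma \ref{L1}, and divide by $\pi\rho_N(y;2)$.
\end{pf}

\section{Edge scaling of the first order correction}\label{S3}
\subsection{Passage to the limit}
Let the point in Lemma \ref{L2} now be $u_N$, with $u_N\to u\in\mathbb R$ in the edge limit. Let $S$ have density $\phi(s-u)/\Phi(u)$ on $s>0$, independently of $Z,Z_1,Z_2,Z_3$. We will check three properties in each geometry.
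\begin{enumerate}
\item[(i)] $\pi\rho_N(y;2)\to\Phi(u)$. The vector $\big(\delta(N-K),\,\delta(N-n),\,X,\,\delta(N-n')\big)$ has bounded fourth moments, and converges in law to
\[
\big(S,\ (u+Z_1)_+,\ S+Z_2,\ (S+Z_2+Z_3)_+\big).
\]
\item[(ii)] $\PP(n-K=d)$ and $\PP(n'-K=d)$ are $\mathcal O(\delta)$, uniformly in $d$.
\item[(iii)] $|e_a(v)|\le c(1+|v|)$ for a constant $c$, and for each $v$ we have $e_a(v)\to\E(Z-v)_+$ uniformly in $a$.
\end{enumerate}
The limit in (iii) is $-\Psi'(v)$, where
\begin{equation}\label{Psi}
\Psi(v)=\tfrac12\E(Z-v)_+^2=\tfrac12\big((1+v^2)\Phi(-v)-v\phi(v)\big).
\end{equation}

\begin{lemma}\label{L3}
If (i)--(iii) hold, then (\ref{exact}) converges to
\begin{equation}\label{B}
B(u)=\E\Big[2\log\Big|\frac{S-(u+Z)_+}{S-(S+\sqrt2Z)_+}\Big|+\tfrac12(\sqrt2Z-S)_+^2\Big]-\Psi(u).
\end{equation}
\end{lemma}

\begin{pf}
By Skorokhod's representation we may take the convergence in (i) to be almost sure. It then suffices to find the almost sure limit of each term and to bound it in $L^2$.

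By (iii) and dominated convergence, the integral in (\ref{exact}) tends to $\Psi(S+Z_2)-\Psi(u)$. It is $\mathcal O(1+X^2)$, hence bounded in $L^2$. Moreover $\E\Psi(S+Z_2)=\frac12\E(\sqrt2Z-S)_+^2$.

Next let $d$ be $n-K$ or $n'-K$. Then $\delta d$ tends to $D=S-(u+Z_1)_+$ or $D=S-(S+Z_2+Z_3)_+$ respectively, and $D\ne0$ almost surely. The function $\eta(d)-\log(1+|d|)$ is bounded and tends to $\mathbf C$ as $|d|\to\infty$, so
\[
\eta(d)+\log\delta-\mathbf C\to\log|D| .
\]
The left side is bounded in $L^2$, because by (ii) and (i)
\[
\E\log^2\big(\delta(1+|d|)\big)\le\mathcal O(\delta)\sum_{1\le l\le1/\delta}\log^2(\delta l)+\E\,\delta^2(1+|d|)^2=\mathcal O(1).
\]
The constant $\log\delta-\mathbf C$ cancels between the two $\eta$ terms of (\ref{exact}).
\end{pf}

\subsection{Disk geometry}\label{SD}
Let $P_r$ be a Poisson variable of mean $r$, and let $p_a(r)=e^{-r}r^a/a!$. Then $r(X_a)$ has the gamma density $p_a$. With $r=r(v)$ we have $\delta q_a(v)=\PP(P_r=a)$ and $\PP(X_b>v)=\PP(P_r>b)$. Thus $n(v)=\min(P_{r(v)},N)$, while $K$ is $P_{r(u_N)}$ conditioned to be less than $N$. This last event has probability $\pi\rho_N(y;2)$.

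\begin{lemma}\label{L4}
Properties (i)--(iii) hold for the soft disk.
\end{lemma}

\begin{pf}
(i) Before the conditioning or truncation at $N$, each of the steps $u_N\to K$, $u_N\to n$, $K\to X$, $X\to n'$ draws a Poisson or gamma variable whose parameter $\lambda$ satisfies $\lambda/N\to1$ in probability. By the central limit theorem, applied conditionally, each step adds in the limit an independent standard normal to the scaled variable. This gives the limit law, and also $\PP(P_{r(u_N)}<N)\to\Phi(u)>0$. The conditioning therefore increases moments and probabilities by at most a bounded factor. The moment bound follows because the fourth central moments are $3\lambda^2+\lambda$ and $3\lambda^2+6\lambda$.

(ii) Stirling's formula gives $p_a(r)\le p_a(a)\le(a+1)^{-1/2}$. Since the mode of $P_r$ is $\lfloor r\rfloor$, also $p_a(r)\le r^{-1/2}$. So $K$ takes each value with probability $\mathcal O(\delta)$, and by independence so does $n-K$. For $0\le b<N$ we have $\PP(n'=b\mid K)=\int_0^\infty p_Kp_b\,dr\le(K+1)^{-1/2}$. Using $\E(P_r+1)^{-1}\le1/r$,
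\[
\PP(n'-K=d)\le\E(K+1)^{-1/2}+\PP(K=N-d)=\mathcal O(\delta).
\]

(iii) With $r=N-\sqrt Nv$, formula (\ref{field}) reads
\[
e_a(v)=\frac{\sqrt N}{r}\,\E\big[(P_r-N)_++\chi_{P_r>a}\big].
\]
For fixed $v$ the variable $\delta(P_r-N)$ is bounded in $L^2$ and tends in law to $Z-v$, which gives the limit. The expectation is at most $\sqrt r+|r-N|+1$, so $0\le e_a(v)\le4(1+|v|)$ if $r\ge N/2$. It is also at most $\E P_r=r$, so $0\le e_a(v)\le\sqrt N<2v$ if $r<N/2$.
\end{pf}

\subsection{Cylinder geometry}\label{SC}
Here $X_a$ is normal with variance $1$ and mean $s_a=(N-a-\frac12)\delta$. We can take $n(v)$ to be the number of $b\in\{0,\dots,N-1\}$ with $s_b>v+Z$. Then
\begin{equation}\label{clamp}
\big|\delta(N-n(v))-\min\big((v+Z)_+,\,2L\big)\big|\le\delta .
\end{equation}

\begin{lemma}\label{L5}
Properties (i)--(iii) hold for the soft cylinder.
\end{lemma}

\begin{pf}
(i) The $s_a$ form a grid of mesh $\delta$ in $(0,2L)$, and $\delta q_a(u_N)=\delta\phi(s_a-u_N)$. By Riemann sums for a Gaussian, $\pi\rho_N(y;2)\to\Phi(u)$ and $s_K\to S$ in law, with bounded moments. The rest follows from $X=s_K+Z_2$ and (\ref{clamp}).

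(ii) The variable $K$, and hence $n-K$, takes each value with probability $\mathcal O(\delta)$. Given $(K,X)$, a value of $n'$ other than $0$ and $N$ confines $Z$ to an interval of length $\delta$. So $\PP(n'-K=d)\le\delta+\PP(K=-d)+\PP(K=N-d)$.

(iii) Formula (\ref{field}) reads $e_a(v)=\E\,\delta(N-n(v))-v+\delta\big(\PP(n(v)>a)-\frac12\big)$. By (\ref{clamp}) this is at most $2|v|+1+2\delta$ in modulus, and tends to $\E(v+Z)_+-v=\E(Z-v)_+$.
\end{pf}

\subsection{Evaluation in terms of error functions}

\begin{prop}\label{P1}
In the edge limit of the soft disk or the soft cylinder, the coefficients in (\ref{taylor}) satisfy
\[
\rho_N(y;2)\to\frac1{2\pi}\erfc(-\sqrt2y),\qquad A^{(N)}(y)\to A(y):=-\tfrac12\Phi(2y)B(2y),
\]
uniformly for $y$ in compact sets. Furthermore $A=A_1+A_2+A_3+A_4$, where
\begin{align*}
A_1(y)&=-\frac1{2\sqrt{2\pi}}\int_0^\infty e^{-2(t-y)^2}\erfc t\,dt,\\
A_2(y)&=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-2(t-y)^2}\,t\Big(\frac{e^{-t^2}}{\sqrt\pi}-t\erfc t\Big)dt,\\
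A_3(y)&=\frac14\big(1+\erf(\sqrt2y)\big)\Big(-\frac{ye^{-2y^2}}{\sqrt{2\pi}}+\Big(\frac14+y^2\Big)\erfc(\sqrt2y)\Big),\\
A_4(y)&=-\frac1{\sqrt{2\pi}}\int_0^\infty\!dt_1\int_0^{t_1}\!\frac{dt_2}{t_1-t_2}
\Big\{e^{-2(t_1-y)^2}\Big(\erf(t_1-t_2)+\erf\big(\sqrt2(t_2-y)\big)\Big)\\
&\hspace{11em}+e^{-2(t_2-y)^2}\Big(\erf(t_1-t_2)-\erf\big(\sqrt2(t_1-y)\big)\Big)\Big\}.
\end{align*}
\end{prop}

\begin{pf}
Since $\Gamma=2m$, the coefficient $A^{(N)}$ is $-\frac\pi2\rho_N(y;2)$ times (\ref{exact}). Lemmas \ref{L3}--\ref{L5} give both limits, with $u=2y$, along every sequence $y_N\to y$. This implies uniform convergence on compact sets.

It remains to evaluate the contributions of the three terms of (\ref{B}). By (\ref{Psi}), the last contributes $\frac12\Phi(2y)\Psi(2y)=A_3(y)$. In the second put $S=2t$. Since
\[
\tfrac12\E(\sqrt2Z-2t)_+^2=2\Psi(\sqrt2t)=\big(\tfrac12+t^2\big)\erfc t-te^{-t^2}/\sqrt\pi ,
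\]
it contributes $A_1(y)+A_2(y)$. With $Y=u+Z$ and $Y'=s+\sqrt2Z$, the first contributes $-I$, where
\[
I=\int_0^\infty\phi(s-u)\,\E\big[\log|s-Y_+|-\log|s-Y'_+|\big]\,ds .
\]
By dominated convergence, $I$ is the limit as $\varepsilon\to0$ of the same expression with $\log|x|$ replaced by $\ell(x)=\log\max(|x|,\varepsilon)$. Now
\[
\ell(s-Y_+)=\ell(s)-\int_0^\infty\frac{\chi_{Y>t}\,\chi_{|s-t|>\varepsilon}}{s-t}\,dt ,
\]
and likewise for $Y'$. Take expectations, and reflect the region $t>s$ onto $t<s$. This gives
\[
I=\lim_{\varepsilon\to0}\iint_{0<t<s-\varepsilon}\frac{F(s,t)-F(t,s)}{s-t}\,dt\,ds,\qquad
F(s,t)=\phi(s-u)\Big(\Phi(t-u)-\Phi\Big(\frac{t-s}{\sqrt2}\Big)\Big).
\]
The integral converges absolutely at $\varepsilon=0$. Indeed $F$ is integrable on the quadrant, as $\int|F(s,t)|\,dt\le\phi(s-u)\E|Y-Y'|$, and on the strip $s-t\le1$ the integrand is $\mathcal O(e^{-s})$ by the mean value theorem. Finally
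\[
F(2t_1,2t_2)=\frac{e^{-2(t_1-y)^2}}{2\sqrt{2\pi}}\Big(\erf(t_1-t_2)+\erf\big(\sqrt2(t_2-y)\big)\Big),
\]
so the substitution $s=2t_1$, $t=2t_2$ shows $-I=A_4(y)$.
\end{pf}

This is Proposition 1 of \cite{CFTW15}, together with its cylinder counterpart. In the statement there the first Gaussian in $A_4$ is misprinted, with $t_2$ for $t_1$. The form above is the one that appears in the derivation and in the appendices of that paper.

\section{Asymptotics of the correction outside and inside the droplet}\label{S4}
In \cite{CFTW15} the exterior asymptote is found by expanding each $A_i$ separately, and the interior one from a differential equation for the odd part of $A$. Both can be read from (\ref{B}).

\begin{cor}
We have
\begin{align}
A(y)&=\tfrac14\erfc(\sqrt2|y|)\Big(2y^2+\log(2|y|)+\tfrac12\mathbf C+o(1)\Big),&&y\to-\infty,\label{out}\\
A(y)&\sim-\frac1{2\sqrt\pi}\Big(\frac32\Big)^{5/2}\frac{e^{-2y^2/3}}{y^3},&&y\to\infty.\label{in}
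\end{align}
\end{cor}

\begin{pf}
Let $\phi_k$ be the centred normal density of variance $k$. Since $s-(s+\sqrt2Z)_+=\min(s,-\sqrt2Z)$ and $\E\log|\sqrt2Z|=-\mathbf C/2$, we can write
\begin{equation}\label{B2}
B(u)=\Big(2\E\log|S-(u+Z)_+|+\mathbf C\Big)-\Psi(u)+\E g(S),
\end{equation}
where
\[
g(s)=\int_0^\infty\Big(\frac{t^2}2+2\log\Big(1+\frac ts\Big)\Big)\phi_2(s+t)\,dt .
\]

Let $u\to-\infty$. The density of $|u|S$ is proportional to $e^{-t-t^2/(2u^2)}$ on $t>0$, so $\E S\to0$ and $\E\log S=-\log|u|-\mathbf C+o(1)$. The logarithm in (\ref{B2}) equals $\log S$ except on an event of probability $\Phi(u)$, and both have second moment $\mathcal O(\log^2|u|)$. So their means differ by $o(1)$. Also $\Psi(u)=(1+u^2)/2+o(1)$, and $g(s)=(1-\mathbf C)/2-\log s+\mathcal O(s)$ for all $s>0$. Hence $B(u)=-u^2/2-\log|u|-\mathbf C/2+o(1)$, which is (\ref{out}).

Let $u\to\infty$. The bracket in (\ref{B2}) vanishes if $S$ is replaced by the unconditioned variable $u+Z_1$, and $(u+Z)_+$ by $u+Z$. These changes concern events of probability $\mathcal O(e^{-u^2/2})$, and the logarithms are bounded in $L^2$. By the Cauchy--Schwarz inequality the bracket is $\mathcal O(e^{-u^2/4})$, and by (\ref{Psi}) so is $\Psi(u)$. The function $h=g/\phi_2$ is decreasing and integrable at $0$. From $\phi_2(s+t)=\phi_2(s)e^{-st/2-t^2/4}$ we get $h(s)\sim16/s^3$ as $s\to\infty$. As $\phi(s-u)\phi_2(s)=\phi_3(u)\phi_{2/3}(s-2u/3)$,
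\[
\Phi(u)\E g(S)=\phi_3(u)\int_0^\infty h(s)\,\phi_{2/3}(s-2u/3)\,ds\sim\frac{54}{u^3}\,\frac{e^{-u^2/6}}{\sqrt{6\pi}} .
\]
This term dominates, and setting $u=2y$ gives (\ref{in}).
\end{pf}

Formula (\ref{in}) is the interior asymptote of \cite[\S5.2]{CFTW15}. On expanding $\erfc$, (\ref{out}) reproduces the three terms at the end of Appendix D of that paper, with leading term $|y|e^{-2y^2}/(2\sqrt{2\pi})$. The factor $\frac12$ is missing where this term is quoted in its \S5.2.

\end{document}
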